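\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\def\A{\mathbf A}\def\B{\mathbf B}\def\X{\mathbf X}\def\W{\mathbf W}
\def\U{\mathbf U}\def\V{\mathbf V}\def\G{\mathbf G}\def\I{\mathbf I}
\def\R{\mathbb R}\def\E{\mathbb E}\def\N{\mathcal N}\def\Err{\mathcal E}
\def\bt{\boldsymbol\theta}\def\bo{\boldsymbol\omega}
\def\bx{\boldsymbol\xi}\def\bXi{\boldsymbol\Xi}
\def\by{\mathbf y}\def\bz{\mathbf z}\def\bu{\mathbf u}\def\bv{\mathbf v}
\def\bw{\mathbf w}\def\bp{\mathbf p}\def\be{\mathbf e}\def\bg{\mathbf g}
\def\bm{\mathbf m}\def\bc{\mathbf c}

\begin{document}
\title{Fusion of Arbitrary Sparse Reconstruction Algorithms in Gaussian Noise: Competing with the Best Participant on the Observed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
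\maketitle

\begin{abstract}
We ask how close a fused estimate of a jointly sparse signal can come to the participating algorithm that happens to be best on the observed data. The participants and the measurement matrix are arbitrary. The noise is white Gaussian with known variance, and squared errors are taken in the measurement domain, in units of that variance. For $L$ signals of length $N$ with a common support of size $K$, let $d=KL+K\log(eN/K)$. We give a rule that reruns the participants polylogarithmically often and, with high probability, exceeds their smallest error by at most $d^{3/4}$, up to logarithmic factors. When the matrix has rank at least $K$ and $L\ge\log(eN/K)$, we prove that the exponent $3/4$ is optimal among all black-box rules with $d^{o(1)}$ adaptive reruns of possibly randomized participants. In the same regime, even a rule that knows the participants completely can be forced to lose order $d^{2/3}$ with constant probability. For sparse participants and a matrix with the restricted isometry property, we also bound the error in the signal domain.
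\end{abstract}

\section{Introduction}
In the Multiple Measurement Vector (MMV) problem \cite{Cotter}, a matrix $\X\in\R^{N\times L}$ with at most $K$ non-zero rows is to be estimated from
\begin{equation}\label{model}
\B=\A\X+\W,
\end{equation}
where $\A\in\R^{M\times N}$ is known and $\W$ is noise. Greedy, convex and Bayesian algorithms are available, and their ranking changes with the signal and with the noise.

This has motivated running several algorithms and fusing their outputs \cite{Elad,FACS}. Deepa, Ambat and Hari \cite{MMVFACS} proposed MMV-FACS, which solves a Least-Squares (LS) problem on the union of the estimated supports and keeps the $K$ strongest rows. They compare it with each participant on a given $\B$, and show that it wins if the union misses sufficiently little of the signal relative to that participant and the noise is small. These conditions involve the unknown signal and need not hold. What can fusion promise on the data at hand if nothing is assumed about the participants?

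Cross-validation \cite{Ward} and sample cloning \cite{Nemirovski} do not answer this question. They compete with participants run on fewer or noisier measurements, which can be much worse near a phase transition. Guarantees without sample splitting are known for linear projections \cite{Leung} and affine estimators \cite{Bellec,Peng}. In particular, Bellec \cite{Bellec} showed that the best of $P$ affine estimators of bounded operator norm can be matched on the observed data up to $O(\log P)$ noise variances. Bellec and Zhang \cite{BellecZhang} treat Lipschitz estimators. An algorithm that selects a support and then solves an LS problem is in general discontinuous, and is covered by none of these results.

In this paper, we treat arbitrary participants. The noise is Gaussian with known variance $\sigma^2$. Let $\Delta$ be the amount by which the error $\|\A(\hat\X-\X)\|_F^2/\sigma^2$ of the fused estimate exceeds the smallest such error of a participant on the same $\B$. Put
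\[
n=KL,\qquad d=KL+K\log(eN/K).
\]
We prove the following, where the lower bounds assume $\operatorname{rank}\A\ge K$ and large $n$.
\begin{enumerate}
\item For a prescribed $r\le d$, a rule that reruns the participants $q$ times achieves $\Pr(\Delta>r)\lesssim 1/q+d^{3/2}/r^2$, up to logarithmic factors (Theorem~\ref{upper}).
\item Every black-box rule with $q\le n^{1/6}/\log n$ adaptive reruns has $\Delta\gtrsim n^{3/4}/\sqrt q$ with probability at least $1/3$, for some signal and some pair of randomized participants (Theorem~\ref{black}).
\item There are two deterministic participants against which every estimator has $\Delta\gtrsim n^{2/3}$ with constant probability, for some signal (Theorem~\ref{white}).
\end{enumerate}
If $L\ge\log(eN/K)$, then $n\le d\le 2n$. In this regime the exponent for polylogarithmically many reruns is exactly $3/4$, and the excess is of smaller order than $n$, the mean error of LS on the true support. For unlimited reruns we show only that the exponent lies between $2/3$ and $3/4$.

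Our rule uses Nemirovski's cloning \cite{Nemirovski} and $Q$-aggregation \cite{DRZ,Bellec}. It also uses the principle behind sample amplification \cite{Axelrod} (see also \cite{Feldman}), that a little information can be taken out of a sample with almost no change in its law. That principle compares distributions. To compare errors on one realization, we sample a noise path at all time scales and prove a dyadic counting lemma, which is applied in the manner of Calder\'on's transference \cite{Calderon}. Theorem~\ref{white} builds on the square-root width of the decoding threshold of random codes \cite{PPV}.

\subsection*{Notations}
Bold capitals are matrices and bold lower case letters are vectors. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. $\V^K$ retains the $K$ rows of $\V$ of largest norm. The Restricted Isometry Property (RIP) constant of $\A$ of order $s$ is $\delta_s$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants whose values may change.

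\section{Problem Formulation}
In \eqref{model}, $\A$ and $\X$ are deterministic, the entries of $\W$ are independent $\N(0,\sigma^2)$, and $K$ and $\sigma$ are known. The error of an estimate $\V$ is
\[
\Err(\V)=\|\A(\V-\X)\|_F^2/\sigma^2 .
\]
A \emph{participant} is any measurable map from $\R^{M\times L}$ to $\R^{N\times L}$. It may be randomized, with an independent seed for each run. Let $\hat\X_1,\dots,\hat\X_P$ be the outputs of $P\ge2$ participants on $\B$. The \emph{excess} of a fused estimate $\hat\X$ is the random variable
\[
\Delta=\Err(\hat\X)-\min_{i\le P}\Err(\hat\X_i).
\]
The minimizing index may depend on the noise.

A \emph{black-box rule with $q$ rounds} receives $\A$, $\B$ and $\hat\X_1,\dots,\hat\X_P$. It may then run all the participants on at most $q$ further inputs, each chosen in the light of everything seen so far. It may be randomized and use unlimited computation, but has no other access to the participants.

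We also need a crude estimate. A \emph{pilot of accuracy $D\ge3$} is an estimator $\tilde\X$ such that $\Pr(\Err(\tilde\X)>D)\le1/D$ for every jointly $K$-sparse $\X$, when the noise variance in \eqref{model} is doubled. Lemma~\ref{pilot} gives one with $D=104d$ for every $\A$.

\section{Fusion along a Noise Path}\label{algsec}
Starting from $\B_0=\B$, we gradually replace the noise in the data by synthetic noise and obtain a Markov chain $\B_0,\B_1,\dots$. The pilot is used to make this chain nearly stationary. The information discarded in the first step forms a validation matrix $\bXi$, which is conditionally independent of $\B_1,\B_2,\dots$ and can judge any estimate computed from them.

The original outputs cannot be judged in this way, and a participant may behave quite differently on $\B_0$ and on $\B_1$. However, a bounded and nearly stationary sequence of errors seldom takes a low value that it does not nearly repeat, with some frequency, on some time scale. That scale is unknown, so we rerun the participants at times drawn from the harmonic distribution
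\begin{equation}\label{harm}
\Pr(t_j=t)=\frac1{tH},\quad t=1,\dots,S,\qquad H=\sum_{t=1}^S\frac1t .
\end{equation}
Algorithm~\ref{alg} gives the details. In it, $\G,\G_0,\G_1,\dots$ are independent $M\times L$ matrices with independent standard Gaussian entries.

\begin{algorithm}
\caption{Path Fusion}\label{alg}
\textbf{Inputs:} $\A$, $\B$, $\sigma$, the participants, a pilot of accuracy $D$, $q\ge1$, and $r\in[1,D]$.\\
\textbf{Initialization:} $h=240\log(qPD)/r$. Let $S\ge2$ be the largest power of two with $Sh\le(8D\log D)^{-1/2}$. If there is none, stop after Step 1 and return $\tilde\X$.
\begin{algorithmic}[1]
\State Set $\B^{\pm}=\B\pm\sigma\G$ and compute the pilot $\tilde\X$ from $\B^+$.
\State Set $\U_0=(\B^--\A\tilde\X)/(\sqrt2\sigma)$ and
\[
\U_{t+1}=e^{-h}\U_t+\sqrt{1-e^{-2h}}\,\G_t,\qquad \B_t=\tfrac12\big(\B^++\A\tilde\X+\sqrt2\sigma\U_t\big).
\]
\State Draw $t_1,\dots,t_q$ independently from \eqref{harm}. Run all participants on $\B_t$, once for each distinct time $t$ drawn.
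\State Replace each output $\V$ with $\|\A(\V-\tilde\X)\|_F>2\sigma\sqrt D$ by $\tilde\X$. Call the resulting list $\V_1,\dots,\V_m$, where $2\le m\le qP$.
\State Set $\bXi=\A\tilde\X+\sqrt2\sigma(\U_0-e^{-h}\U_1)/(1-e^{-2h})$.
\State With $\V_\lambda=\sum_j\lambda_j\V_j$, find a probability vector $\lambda$ minimizing
\[
\|\A\V_\lambda-\bXi\|_F^2+\tfrac12\textstyle\sum_j\lambda_j\|\A(\V_j-\V_\lambda)\|_F^2 .
\]
\end{algorithmic}
\textbf{Output:} $\hat\X=\V_\lambda$.
\end{algorithm}

\subsection*{Remark}
Step 6 is a convex quadratic program, so the algorithm takes polynomial time apart from the participants and the pilot. The pilot of Lemma~\ref{pilot} searches over all supports. Its proof also shows that iterative hard thresholding \cite{IHT} has accuracy $O(d)$ when $\delta_{3K}\le1/4$. Note also that MMV-FACS can be entered as one more participant. Whatever it gains on the observed data is then kept, up to the excess $\Delta$.

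\section{Theoretical Studies of Path Fusion and Its Optimality}
We first state four lemmas. We then bound the excess of Algorithm~\ref{alg} and prove the lower bounds.

\begin{lem}\label{pilot}
For every $\A$, LS over the matrices with at most $K$ non-zero rows is a pilot of accuracy $104d$.
\end{lem}

\begin{lem}\label{dyadic}
Let $S=2^J\ge2$ and $a_0,\dots,a_{2S-1}\in\{0,\dots,k\}$. If $t_1,\dots,t_q$ are independent with law \eqref{harm}, then
\[
\frac1S\sum_{i=0}^{S-1}\Pr\Big(\min_{j\le q}a_{i+t_j}>a_i\Big)\le\frac{k+1}S+\frac{2HJ}q .
\]
\end{lem}

\begin{lem}\label{cov}
Let $\by=\bt+\bz$ in $\R^b$, where $\bt$ has finite moments of all orders and $\bz\sim\N(0,\I)$ is independent of $\bt$. Then $\E\|\operatorname{Cov}(\bt\mid\by)\|_F^2\le5b^{3/2}$.
\end{lem}

These three lemmas are proved in the Appendix. The fourth is \cite[Theorem 2.1]{Bellec} for constant estimators.

\begin{lem}\label{Q}
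Let $\bv_1,\dots,\bv_m$ be fixed vectors, $m\ge2$, and let $\bx\sim\N(\bt,s^2\I)$. Write $\bv_\lambda=\sum_j\lambda_j\bv_j$, and let $\lambda$ minimize $\|\bv_\lambda-\bx\|^2+\frac12\sum_j\lambda_j\|\bv_j-\bv_\lambda\|^2$ over probability vectors. For $x>0$, with probability at least $1-e^{-x}$,
\[
\|\bv_\lambda-\bt\|^2\le\min_j\|\bv_j-\bt\|^2+30s^2(x+2\log m).
\]
\end{lem}

\subsection{Performance Analysis for Arbitrary Participants}
\begin{thm}\label{upper}
For every $\A$, every jointly $K$-sparse $\X$, any $P$ participants, $q\ge1$ and $r\in[1,D]$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{main}
\Pr(\Delta>r)\le C\left[\frac{\log^2D}{q}+\frac{D^{3/2}\sqrt{\log D}\,\log(qPD)}{r^2}\right].
\end{equation}
In particular, $O(\log^3d)$ rounds suffice for $\Delta\le Cd^{3/4}\log(Pd)$ with probability tending to one as $d\to\infty$.
\end{thm}

\begin{proof}
Take $\sigma=1$. If no admissible $S$ exists, then $r\le C\sqrt{D\log D}\log(qPD)$. Since also $r\le D$, the bound is trivial in that case. Otherwise $h\le1/2$ and
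\begin{equation}\label{Srange}
\frac1{2h\sqrt{8D\log D}}\le S\le D .
\end{equation}

The matrices $\B^+$ and $\B^-$ are independent, with mean $\A\X$ and noise variance $2$. Condition on $\B^+$ and $\tilde\X$, and assume $\Err(\tilde\X)\le D$, which fails with probability at most $1/D$. Then Step 4 never increases an error, and every error after Step 4 is at most $9D$. Moreover, $\U_t$ is Gaussian with identity covariance and mean $e^{-th}\A(\X-\tilde\X)/\sqrt2$.

\emph{A good candidate exists.} Attach independent seeds to every time $t\ge0$, using at $t=0$ those that produced $\hat\X_1,\dots,\hat\X_P$. Let $\ell_t$ be the smallest error of the $P$ outputs on $\B_t$, after the replacement in Step 4. Since $\B_0=\B$, we have $\ell_0\le\min_i\Err(\hat\X_i)$. Put $a_t=\lfloor2\ell_t/r\rfloor\le18D/r$, and let $F_i$ be the event $\{\min_ja_{i+t_j}>a_i\}$. The times $t_j$ are independent of the sequence $(a_t)$, so Lemma~\ref{dyadic} gives
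\begin{equation}\label{avg}
\frac1S\sum_{i=0}^{S-1}\Pr(F_i)\le\frac{19D}{rS}+\frac{C\log^2D}q .
\end{equation}

The event $F_i$ is obtained from $F_0$ by shifting the chain and the seeds by $i$ steps. The shifted process differs in law from the original only through its initial mean. For $i<S$, the two means are at distance
\[
\mu\le Sh\sqrt D\le(8\log D)^{-1/2}.
\]
Under the original law, the log-likelihood ratio of the original to the shifted law is $\N(\mu^2/2,\mu^2)$. It exceeds $1$ with probability at most $e^{-1/(8\mu^2)}\le1/D$. Hence
\[
\Pr(F_0)\le e\Pr(F_i)+1/D\qquad(0\le i<S).
\]
Average over $i$ and use \eqref{Srange}, \eqref{avg} and $1/D\le D^{3/2}/r^2$. This bounds $\Pr(F_0)$ by the right side of \eqref{main}. Outside $F_0$,
\begin{equation}\label{cand}
\min_j\Err(\V_j)\le\ell_0+r/2\le\min_i\Err(\hat\X_i)+r/2 .
\end{equation}

\emph{Validation.} The Gaussian matrix $\U_0-e^{-h}\U_1$ is uncorrelated with $\U_1$ and independent of $\G_1,\G_2,\dots$. Thus $\bXi$ is independent of $\V_1,\dots,\V_m$. It has mean $\A\X$ and covariance $s^2\I$, where $s^2=2/(1-e^{-2h})\le2/h$. Lemma~\ref{Q} with $x=\log D$ shows that, with probability at least $1-1/D$,
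\[
\Err(\hat\X)\le\min_j\Err(\V_j)+\frac{120\log(qPD)}h=\min_j\Err(\V_j)+\frac r2 .
\]
Together with \eqref{cand}, this proves \eqref{main}.

For the last claim, take $D=104d$, $q=\lceil\log^3D\rceil$ and $r=D^{3/4}\log(PD)$. The bound is then $O(1/\sqrt{\log D})$. If this $r$ exceeds $D$, return the pilot.
\end{proof}

\subsection{Exactly $K$-sparse Estimates}
Algorithm~\ref{alg} returns a convex combination, which need not be sparse. Selecting one candidate instead gives a sparse estimate and a comparison in the signal domain.

\begin{prop}\label{sparse}
Suppose that the pilot and the participants always return at most $K$ non-zero rows, and that $\delta_{2K}<1$. Replace Step 6 by choosing the $\V_j$ that minimizes $\|\A\V_j-\bXi\|_F$. Then, except with probability at most the right side of \eqref{main},
\[
\|\hat\X-\X\|_F\le\sqrt{\frac{1+\delta_{2K}}{1-\delta_{2K}}}\;\min_i\|\hat\X_i-\X\|_F+\sigma\sqrt{\frac r{1-\delta_{2K}}} .
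\]
\end{prop}

\begin{proof}
Keep the setting of the previous proof, and let $\V_*$ be a candidate of least error. Put $\beta=s\sqrt{2\log(mD)}$, so that $4\beta^2\le r/15$. With probability at least $1-1/D$,
\[
\langle\bXi-\A\X,\A(\V_j-\V_*)\rangle\le\beta\|\A(\V_j-\V_*)\|_F\quad\text{for all }j .
\]
The choice of $\hat\X$ then gives $\Err(\hat\X)-\Err(\V_*)\le2\beta\big(\Err(\hat\X)^{1/2}+\Err(\V_*)^{1/2}\big)$. By \eqref{cand},
\[
\Err(\hat\X)^{1/2}\le\Err(\V_*)^{1/2}+2\beta\le\min_i\Err(\hat\X_i)^{1/2}+\sqrt{r/2}+\sqrt{r/15}.
\]
The last two terms sum to less than $\sqrt r$. Apply the RIP to each column of $\hat\X-\X$ and of $\hat\X_i-\X$.
\end{proof}

\subsection{Lower Bounds for Black-Box Rules}
From now on $\operatorname{rank}\A\ge K$ and $\sigma=1$. Fix $K$ independent columns of $\A$, and let $\X$ be supported on the corresponding rows. The matrices $\A\X$ form a space of dimension $n$, which we identify isometrically with $\R^n$. The projection of $\B$ onto this space is
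\[
\by=\bt+\bz,\qquad\bz\sim\N(0,\I),
\]
where $\bt$ represents $\A\X$. The rest of $\B$ is independent noise and can be counted as internal randomness of the rule.

Our participants read only the projection of their input and return points of this space. Projecting $\A\hat\X$ can only reduce its error. We may therefore work in $\R^n$, with an estimate $\hat\bt$. It is enough to prove each bound on average over a random choice of $\bt$ and, for black-box rules, of the participants. We use two participants. Adding constant ones extends the bounds to any $P$.

\begin{thm}\label{black}
Let $\operatorname{rank}\A\ge K$, and let $n=KL$ exceed a sufficiently large absolute constant. Consider any black-box rule with $q\ge1$ rounds.
\begin{enumerate}
\item If $q\le n^{1/6}/\log n$, there are a jointly $K$-sparse $\X$ and two randomized participants for which $\Pr(\Delta\ge c\,n^{3/4}/\sqrt q)\ge1/3$.
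\item For every $q$, there are a jointly $K$-sparse $\X$ and two randomized participants for which $\Pr(\Delta\ge n/16)\ge1/(5q)$.
\end{enumerate}
\end{thm}

In part 1, the participants improve in small steps as their input approaches a hidden point. At each step they disagree about the sign of the next improvement. Testing that sign requires a perturbation so large that the participants fall back by a step. The rule cannot compensate, because it learns too little about the hidden point.

\begin{proof}
1) All $o(1)$ terms are uniform in $q$ and in the rule. Set
\[
k=\lceil10^3n^{1/4}\sqrt q\,\rceil,\qquad\Lambda=100\sqrt n/k,\qquad\tau^2=40q\log n .
\]
The condition on $q$ gives $\tau^2=o(\Lambda)$ and $\tau^2=o(n/k)$.

\emph{The participants.} Given $\bt$, draw $\bx\sim\N(0,\I)$ and put $\bo=\bt-\bx$ and $\bp_k=\bt+\bx$. For $j=k-1,\dots,0$, obtain $\bp_j$ by adding an independent $\N(0,\I/k)$ vector to $\bp_{j+1}$. Draw independent uniform signs $s_0,\dots,s_{k-1}$. These objects are built into the participants. Let $\nu_j=3-j/k$ and
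\[
\be_j(\bu)=(\bp_{j+1}-\bu)-\frac{\nu_{j+1}}{\nu_j}(\bp_j-\bu).
\]
The \emph{level} of an input $\bu$ is the number of thresholds $2n+50\sqrt n-i\Lambda$, $1\le i<k$, that exceed $\|\bu-\bo\|^2$. On an input $\bu$ of level $j$, the two participants return
\begin{equation}\label{part}
\bu+\frac{\bp_j-\bu}{\nu_j}\pm\frac{s_j\be_j(\bu)+\bw}{\nu_{j+1}},
\end{equation}
one with each sign. The mask $\bw\sim\N(0,\I/(10k))$ is drawn afresh for every output.

Let $\bt\sim\N(0,\rho^2\I)$. As $\rho\to\infty$, the conditional law of $\bt-\by$ given $\by$ tends to $\N(0,\I)$ in expected total variation. The construction commutes with translations. At a cost $o(1)$ in probability, we may therefore condition on $\by$, take it as the origin, and treat $\bt$ as $\N(0,\I)$. We also fix the rule's internal randomness.

Now $\bo\sim\N(0,2\I)$ is independent of $(\bp_0,\dots,\bp_k)$, and $\operatorname{Cov}(\bp_i,\bp_j)=\nu_{\max(i,j)}\I$. Write $\be_j=\be_j(0)$. It follows that $\bp_0,\be_0,\dots,\be_{k-1}$ are independent, and that
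\begin{equation}\label{ident}
\be_j\sim\N\Big(0,\frac{\nu_{j+1}}{k\nu_j}\I\Big),\qquad
\be_j(\bu)=\be_j-\frac{\bu}{k\nu_j},\qquad
\frac{\bp_{j+1}}{\nu_{j+1}}=\frac{\bp_j}{\nu_j}+\frac{\be_j}{\nu_{j+1}} .
\end{equation}
From here on, $j$ denotes the level of the actual input $0$, which is a function of $\bo$. Put $\bm=\bp_{j+1}/\nu_{j+1}$. Since $\bt=(\bp_k+\bo)/2$ and $\nu_k=2$,
\begin{equation}\label{decomp}
\bt=\bm+\boldsymbol\eta+\bo/2,\qquad\boldsymbol\eta=\sum_{j<i<k}\be_i/\nu_{i+1}.
\end{equation}

\emph{The rule cannot raise the level.} Fix all random objects except $\bo$, including all masks. The interaction is then determined by the levels of its $q+1$ inputs. Hence the queries, the vector $\bg=\hat\bt-\bm$ and the masks of the two original outputs lie in a set of at most $(q+3)k^{q+1}$ vectors that does not depend on $\bo$. For a fixed $\bv$, we have $\Pr(|\langle\bo,\bv\rangle|>\tau\|\bv\|)\le2n^{-10q}$. So, with probability $1-o(1)$,
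\begin{equation}\label{orth}
|\langle\bo,\bv\rangle|\le\tau\|\bv\|\quad\text{for all vectors $\bv$ in this set.}
\end{equation}

The variable $\|\bo\|^2$ has mean $2n$, variance $8n$ and density $O(n^{-1/2})$. With probability at least $0.99-o(1)$, it therefore lies within $49\sqrt n$ of $2n$ and at distance more than $\tau^2$ from every threshold. Let $\mathcal G$ be the event that this and \eqref{orth} both hold. On $\mathcal G$ we have $1\le j\le k-2$, and every query $\bu$ satisfies
\[
\|\bu-\bo\|^2-\|\bo\|^2\ge\|\bu\|^2-2\tau\|\bu\|\ge\max\{-\tau^2,\ \|\bu\|^2/2-2\tau^2\}.
\]
Thus, on $\mathcal G$, no query has level above $j$, and every query of level $j$ has $\|\bu\|^2\le3\Lambda$.

\emph{The rule cannot find the sign.} Consider a stopped experiment, which halts with estimate $0$ just before any query that violates one of these two properties. Its estimate $\hat\bt'$ equals $\hat\bt$ on $\mathcal G$.

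In the stopped experiment, condition on $\bo$, on $\bp_0,\dots,\bp_j$, on the signs other than $s_j$, and on the product $s_j\be_j$. By the symmetry of $\be_j$, the sign $s_j$ is still uniform. Outputs at levels below $j$ do not depend on it. By \eqref{part} and \eqref{ident}, an output at level $j$ is equivalent to
\[
-s_j\bu/(k\nu_j)+\bw .
\]
The Kullback--Leibler divergence between its laws for the two signs is at most $5\|\bu\|^2/k$, and is zero for the original outputs. By the chain rule, the divergence between the two transcript laws is at most $30q\Lambda/k\le0.003$. By Pinsker's inequality, their total variation distance is at most $0.04$. The two possible values of $\bm$ are $2\|\be_j\|/\nu_{j+1}$ apart. Hence
\begin{equation}\label{wrong}
\Pr\big(\|\hat\bt'-\bm\|\ge\|\be_j\|/\nu_{j+1}\big)\ge0.48 .
\end{equation}

\emph{The excess.} The original output of the participant whose sign in \eqref{part} equals $s_j$ is $\bm+\bg_0$, where $\bg_0=s_j\bw/\nu_{j+1}$. Given $\bo$, the vector $\boldsymbol\eta$ is centred Gaussian with covariance at most $\I/2$, and is independent of $(\hat\bt'-\bm,\bg_0)$. By \eqref{decomp} and \eqref{orth}, on $\mathcal G$ and outside an event of probability $o(1)$,
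\[
|\langle\bt-\bm,\bg\rangle|\le2\tau\|\bg\|,\qquad|\langle\bt-\bm,\bg_0\rangle|\le2\tau\|\bg_0\| .
\]
Expanding both errors around $\bm$ gives
\[
\Delta\ge\|\bg\|^2-4\tau\|\bg\|-\|\bg_0\|^2-4\tau\|\bg_0\| .
\]
With probability $1-o(1)$, we have $\|\be_j\|^2=(1+o(1))n/k$ and $\|\bw\|^2=(0.1+o(1))n/k$. Recall that $\nu_{j+1}\le3$ and $\tau^2=o(n/k)$. By \eqref{wrong}, $\Delta\ge n/(20k)$ with probability at least $0.47-o(1)$. This proves part 1.

2) Let $\bt\sim\N(0,\I)$, so that $\bt$ given $\by$ is $\N(\by/2,\I/2)$. On input $\bu$, the first participant returns $\bu/2$. The second returns $\bt$ with probability $p=1/(3q)$, and otherwise a fresh sample from $\N(\bu/2,\I/2)$. With probability at least $2/3$, its coins choose the fresh sample in all $q$ reruns. Condition on this event.

Let $\bv$ be the original output of the second participant. Given $\by$, it has the same law whichever choice was made, so the rule's view is independent of that choice. Put $a=\|\bv-\by/2\|/2$ and condition on the view.
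\begin{itemize}
\item If $\|\hat\bt-\bv\|\ge a$, then with probability $p$ we have $\bt=\bv$ and $\Delta\ge a^2$.
\item Otherwise $\|\hat\bt-\by/2\|\ge a$. With probability $1-p$ the vector $\bv$ was a fresh sample, and $\bt-\by/2$ is then symmetric. Comparing with the first participant, $\Delta\ge a^2$ with probability at least $(1-p)/2\ge p$.
\end{itemize}
Finally, $a^2\ge n/16$ with probability $1-o(1)$. Hence $\Pr(\Delta\ge n/16)\ge(2/3-o(1))p\ge1/(5q)$.
\end{proof}

A rule that makes no reruns is covered by part 2 with $q=1$. Thus no way of merely combining the given outputs, including MMV-FACS, has excess $o(n)$ with high probability against all participants.

\subsection{Rules That Know the Participants}
The next bound does not rely on hiding anything from the rule. It applies, in particular, to any number of rounds.

\begin{thm}\label{white}
Let $\operatorname{rank}\A\ge K$ and $C\le r\le n/64$. There are two deterministic participants such that, for every possibly randomized estimator, some jointly $K$-sparse $\X$ gives
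\[
\Pr(\Delta\ge r)\ge c\min\{1,\ n/r^{3/2}\}.
\]
\end{thm}

\begin{proof}
Let $b=\lceil32r\rceil$. We construct a prior on $\R^b$ whose posterior splits into two distant parts with probability of order $b^{-1/2}$, and then take independent copies.

\emph{One block.} Let $\Gamma(\bc,\by)$ be the ratio of the densities of $\N(\bc,\I)$ and $\N(0,2\I)$ at $\by\in\R^b$. If $\bc\sim\N(0,\I)$ and $\by=\bc+\bz$, then $\log\Gamma(\bc,\by)$ has mean $(b/2)\log2$ and variance $O(b)$. Also $\bc-\by/2\sim\N(0,\I/2)$. By Chebyshev's inequality and the pigeonhole principle, there is a power of two $Q\ge1$ with
\begin{equation}\label{window}
\Pr\big(Q/2<\Gamma(\bc,\by)\le Q,\ \|\bc-\by/2\|^2\ge b/4\big)\ge c/\sqrt b .
\end{equation}

Draw $\bc_1,\dots,\bc_Q$ independently from $\N(0,\I)$. Let $\pi$ be the equal mixture of $\N(0,\I)$ and the uniform law on these points. Call $\by$ \emph{ambiguous} if $\sum_i\Gamma(\bc_i,\by)\le3Q$ and some $i$ satisfies
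\[
\Gamma(\bc_i,\by)>Q/2,\qquad\|\bc_i-\by/2\|^2\ge b/4 .
\]
Write $\bc(\by)$ for the first such $\bc_i$.

When $\bt=\bc_1$, each $\Gamma(\bc_i,\by)$ with $i>1$ has conditional mean one given $(\bc_1,\by)$. Their sum is therefore at most $2Q$ with conditional probability at least $1/2$. By \eqref{window} and symmetry, we can fix the points $\bc_i$ so that $\by$ is ambiguous with probability at least $c/\sqrt b$ when $\bt\sim\pi$.

At an ambiguous $\by$, the posterior gives weight at least $1/4$ to the component $\N(\by/2,\I/2)$, and at least $1/8$ to the point $\bc(\by)$. Its variance along $\bc(\by)-\by/2$ is thus at least $b/48$. Call $\by$ \emph{wide} if the posterior covariance has an eigenvalue above $b/64$. Every ambiguous $\by$ is wide. By Lemma~\ref{cov} and Markov's inequality, $\by$ is wide with probability at most $C/\sqrt b$.

\emph{Many blocks.} Give $k=\min\{\lfloor n/b\rfloor,\lfloor\sqrt b\rfloor\}$ disjoint blocks of $\bt$ independent priors $\pi$, and set the other coordinates to zero. Both participants return the posterior mean, except on the first ambiguous block if there is one. On that block, with observation $\by'$, one returns $\bc(\by')$ and the other returns $\by'/2$. Let $F$ be the event that exactly one block is wide and that this block is ambiguous. For large $b$,
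\[
\Pr(F)\ge k\,\frac c{\sqrt b}\Big(1-\frac C{\sqrt b}\Big)^{k-1}\ge c\min\{1,n/r^{3/2}\}.
\]

Condition on an observation in $F$ and on the estimate. The blocks of $\bt$ remain independent. On the ambiguous block, the estimate is at squared distance at least $b/16$ from one of $\bc(\by')$ and $\by'/2$. This block therefore contributes at least $b/16$ to $\Delta$ with probability at least $1/8$. In the first case this follows from the weight of $\bc(\by')$, and in the second from the weight and symmetry of the Gaussian component.

On the remaining coordinates, write the estimate as $\bm+\bg$, where $\bm$ is the posterior mean. They contribute $\|\bg\|^2-2\langle\bg,\bt-\bm\rangle$. No other block is wide, so by Chebyshev's inequality this is below $-b/32$ with probability at most
\[
\frac{4(b/64)\|\bg\|^2}{(\|\bg\|^2+b/32)^2}\le\frac12 .
\]
Hence $\Pr(\Delta\ge b/32\mid F)\ge1/16$, which proves the theorem.
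\end{proof}

\begin{cor}\label{sharp}
Suppose that $\operatorname{rank}\A\ge K$, $L\ge\log(eN/K)$, $n=KL\to\infty$ and $2\le P\le n^{O(1)}$. Take the worst case over jointly $K$-sparse signals and possibly randomized participants.
\begin{enumerate}
\item If $\log^3n\le q\le n^{o(1)}$, the least $r$ for which a black-box rule with $q$ rounds can ensure $\Pr(\Delta>r)\le1/4$ is $n^{3/4+o(1)}$.
\item For every $q\ge1$, the least value of $\Pr(\Delta>n/100)$ that such a rule can ensure is $1/q+1/\sqrt n$, up to powers of $\log n$.
\end{enumerate}
\end{cor}

\begin{proof}
Here $d\le2n$. The upper bounds follow from Lemma~\ref{pilot} and Theorem~\ref{upper}, using $\min(q,n)$ rounds. The first lower bound is part 1 of Theorem~\ref{black}. The second follows from part 2 of that theorem and from Theorem~\ref{white} with $r=n/64$.
\end{proof}

\section{Conclusions}
Under Gaussian noise of known variance, arbitrary reconstruction algorithms can be fused so that, with high probability, the measurement-domain error is within about $d^{3/4}$ noise variances of the best one on the observed data. Polylogarithmically many reruns suffice. In the regime of Corollary~\ref{sharp}, no black-box rule with subpolynomially many reruns has a smaller exponent. The participants in the lower bounds are constructed for the purpose, so particular algorithms may be cheaper to fuse. Our constants are large, and we make no claim about small problem sizes. The exponent for unlimited reruns, which lies in $[2/3,3/4]$, remains open.

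\appendices
\section{Proof of Lemma~\ref{pilot}}
Take $\sigma=1$ and write $\B^+=\A\X+\W^+$, where $\W^+$ has variance $2$. Let $\mathcal T$ be the support of $\X$. Let $Z$ be the maximum, over index sets $\mathcal T'$ of size $K$, of the Frobenius norm of the projection of $\W^+$ onto the span of the columns of $\A$ indexed by $\mathcal T\cup\mathcal T'$. Optimality of $\tilde\X$ gives $\Err(\tilde\X)\le2\langle\W^+,\A(\tilde\X-\X)\rangle$, and hence $\Err(\tilde\X)\le4Z^2$.

The variable $Z^2/2$ is a maximum of at most $(eN/K)^K$ chi-squared variables, each with at most $2KL$ degrees of freedom. We have $\Pr(\chi^2_\nu>2\nu+3x)\le e^{-x}$ by \cite[Lemma 1]{LM}. Taking $x=K\log(eN/K)+3d$ gives $4Z^2\le104d$, except with probability $e^{-3d}$. As $d\ge2$, this probability is at most $1/(104d)$.

For the Remark in Section~\ref{algsec}, let $\X_0=0$, $\mathbf Y_t=\X_t+\A^T(\B^+-\A\X_t)$ and $\X_{t+1}=\mathbf Y_t^K$. On the rows in the union of the supports of $\X$ and $\X_{t+1}$, the matrix $\X_{t+1}$ is at least as close to $\mathbf Y_t$ as $\X$ is. The triangle inequality and the RIP give
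\[
\|\X_{t+1}-\X\|_F\le2\delta_{3K}\|\X_t-\X\|_F+2\sqrt{1+\delta_{3K}}\,Z .
\]
If $\delta_{3K}\le1/4$, the error is thus $O(d)$ on the same event, after $O(\log(2+\|\X\|_F))$ iterations. \qed

\section{Proof of Lemma~\ref{dyadic}}
Put $f(i)=\Pr(a_{i+t_1}\le a_i)$ and fix $p\in(0,1]$. Call a dyadic interval $I\subseteq\{0,\dots,S-1\}$ \emph{$a$-dense} if at least $p|I|$ of its indices have value at most $a$. Call $i$ \emph{regular} if every dyadic interval containing $i$ is $a_i$-dense.

For a given $I$, consider the indices $i\in I$ for which $I$ is not $a_i$-dense. Applying the definition to one of largest value shows that there are fewer than $p|I|$ of them. Singletons contribute none. Summing over the other $J$ scales, at most $pJS$ indices are not regular.

Now let $i<i'$ be regular with $a_i=a_{i'}$. In the smallest dyadic interval containing both, $i$ lies in the left half and $i'$ in the right half $I'$. The interval $I'$ is $a_i$-dense, and its elements have the form $i+t$ with $1\le t<2|I'|\le S$. Hence
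\[
f(i)\ge\frac{p|I'|}{2|I'|H}=\frac p{2H}.
\]
So among the regular indices of any one value, only the last can have $f(i)<p/(2H)$. With $x=p/(2H)$, we obtain
\[
\frac1S\,\#\{i<S:f(i)<x\}\le\frac{k+1}S+2HJx .
\]
For $x>1/(2H)$ this inequality is trivial. The lemma follows by averaging
\[
(1-f(i))^q\le e^{-qf(i)}=\int_0^\infty qe^{-qx}\,\mathbf 1\{f(i)<x\}\,dx
\]
over $i$. \qed

\section{Proof of Lemma~\ref{cov}}
The posterior mean $\bm(\by)$ is smooth. Its Jacobian is the posterior covariance, and its second derivatives are third posterior cumulants. All of these have finite moments. For fixed $\bt$, apply Gaussian integration by parts twice to $\|\bt-\bm(\bt+\bz)\|^2$, and then average over $\bt$. With $\nabla^2$ denoting the Laplacian, this gives
\[
\E\big[(\|\bz\|^2-b)\|\bt-\bm(\by)\|^2\big]
=2\E\|\operatorname{Cov}(\bt\mid\by)\|_F^2-2\E\langle\bt-\bm(\by),\nabla^2\bm(\by)\rangle .
\]
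The last term vanishes on conditioning on $\by$. What remains is a form of the known formula for the derivative of the minimum mean-square error \cite{PP}.

Since $\bt-\bm(\by)=\E[\bz\mid\by]-\bz$, we have $\E\|\bt-\bm(\by)\|^4\le16\E\|\bz\|^4\le48b^2$. By the Cauchy--Schwarz inequality, the left side is at most $\sqrt{2b}\,\sqrt{48}\,b<10b^{3/2}$. \qed

\end{document}
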